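\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Incident Radiation Determines the\\ Absorption Coefficient in Radiative Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the absorption coefficient in radiative transfer from the incident radiation of one experiment. Mishra and Molinaro approximated this inverse problem with physics informed neural networks (PINNs) and expected its solution to be non-unique. We prove that the solution is unique on the illuminated set, for all bounded coefficients and all nonnegative sources, because the forward map is monotone. For positive illumination we determine its modulus of monotonicity up to constants, also uniformly in the Knudsen number, and deduce global Lipschitz stability. It follows that $N$ cell averages determine $N$ unknown values through a globally convergent iteration, and that PINNs for the inverse problem satisfy a rigorous error estimate.
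\end{abstract}

\section{Introduction}
Radiative transfer governs the passage of light and heat through atmospheres, furnaces and biological tissue. In a static medium, the \emph{radiative intensity} $u$ solves
\begin{equation}\label{eq:rte}
\frac1c u_t+\omega\cdot\nabla_x u+(k+\sigma)u-\int_\Lambda\int_S p(x,\omega,\nu,\omega',\nu')\,u(t,x,\omega',\nu')\,d\omega' d\nu'=f .
\end{equation}
The variables are time $t$, position $x\in D\subset\R^d$, direction $\omega\in S=\mathbb S^{d-1}$ and frequency $\nu\in\Lambda$. The medium has absorption coefficient $k(x,\nu)$, scattering coefficient $\sigma(x,\nu)$ and scattering kernel $p$. The source is $f$ and $c$ is the speed of light. A sensor that does not resolve directions records the \emph{incident radiation} $G=\int_S u\,d\omega$, also called fluence or scalar flux.

Mishra and Molinaro \cite[Section 4]{MM} posed the following inverse problem: \emph{if everything in \eqref{eq:rte} other than $k$ is known and $G$ is measured in one experiment, find $k$ and $u$.} They regarded it as ill-posed, on the grounds that several coefficients might produce the same $G$. They added a Tikhonov term to select one of them. Their PINN then recovered the true coefficient to within $3\%$. This was left unexplained, since their error estimates cover only the forward problem.

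In the diffusion approximation, $G$ solves a closed equation from which $k$ can be read off; see \cite{Jin} for that problem. For \eqref{eq:rte}, angular integration brings in the unmeasured heat flux, and the equation does not close. Most of the theory of inverse transport concerns other data. Boundary measurements for all illuminations determine the coefficients \cite{CS}, but stability deteriorates in the diffusive regime \cite{ZZ,DFRV}. Carleman estimates treat a single time-dependent, direction-resolved boundary measurement \cite{MY}. Overdetermination conditions of integral type for the time-dependent equation go back to \cite{PV}. The closest results concern photoacoustics, where the internal datum is the absorbed energy $kG$ \cite{BJJ,MR,RZ,BKT}. In particular, Ren and Zhong \cite{RZ} prove uniqueness and stability results for that datum when the scattering is known. It contains the unknown as a factor, whereas $G$ depends on $k$ only through a nonlinear smoothing operator. We are not aware of a global uniqueness theorem for the datum $G$ in the stationary problem, even without scattering.

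Our starting point is that $k\mapsto -G$ is a monotone operator. For the scalar decay equation $y'+ky=0$ this is a known example in regularization theory \cite[Proposition 6.1]{PH}. We apply that computation along every path in the classical Monte Carlo representation of \eqref{eq:rte} \cite{SG}. All paths contribute with the same sign, so multiple scattering need not be small. Our contributions are the following.
\begin{itemize}
\item One measurement of $G$ determines $k$ wherever there is light (Theorem \ref{th:uniq}). This holds for the stationary and the time-dependent equation, with no smallness or smoothness assumption.
\item The inverse map is globally Lipschitz from $H^{1/2}$ to $H^{-1/2}$, and this loss of one derivative is sharp (Theorem \ref{th:stab}). In a scattering medium, any nonzero illumination gives interior stability (Theorem \ref{th:any}).
\item We find the modulus of monotonicity, up to constants, for all Knudsen numbers $\eps\in(0,1]$ (Theorem \ref{th:diff}). The stability constants stay bounded in the diffusion limit.
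\item An iteration without derivatives or adjoint solves recovers $N$ cell values from $N$ cell averages, from any initial guess (Theorem \ref{th:alg}).
\item We bound the generalization error of the inverse PINN of \cite{MM}, for both the coefficient and the intensity (Theorem \ref{th:pinn}).
\end{itemize}
Section \ref{sec:2} presents the model and the results on uniqueness and stability. Section \ref{sec:3} treats the two algorithms and Section \ref{sec:4} discusses the results. The proofs are in the appendices.

\section{The inverse problem for \eqref{eq:rte}}\label{sec:2}
\subsection{The model}
Let $d\ge2$ and let $D$ be bounded, open and convex, with diameter $L$. The measure $d\omega$ has total mass one, and $\bar u=\int_Su\,d\omega$. The set $\Lambda$ is a bounded interval or a finite set. It is a single point in the \emph{monochromatic} case. Write $v=(\omega,\nu)\in V=S\times\Lambda$. We treat two cases together:
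\begin{align*}
&\text{stationary:}&&Z=D\times V,&&dz=dx\,dv,&&\T=\omega\cdot\nabla_x,\\
&\text{time-dependent:}&&Z=(0,T)\times D\times V,&&dz=T^{-1}dt\,dx\,dv,&&\T=c^{-1}\partial_t+\omega\cdot\nabla_x .
\end{align*}
Let $\Gamma_-$ and $\Gamma_+$ be the inflow and outflow boundaries of $Z$. In the second case they include $\{t=0\}$ and $\{t=T\}$, respectively. They carry the flux measure $d\gamma$. On the lateral boundary this is $|\omega\cdot n(x)|$ times the surface measure induced by $dz$, and at $t=0,T$ it is $(cT)^{-1}dx\,dv$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and pairing of $L^2(Z)$, and $\|\cdot\|_{\Gamma_\pm}$ for the norms of $L^2(\Gamma_\pm,d\gamma)$. Functions of fewer variables are regarded as functions on $Z$.

Denoting the integral in \eqref{eq:rte} by $Pu$, the forward problem is
\begin{equation}\label{eq:fw}
\Lop_ku:=\T u+(k+\sigma)u-Pu=f\ \text{ in }Z,\qquad u=u_b\ \text{ on }\Gamma_- .
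\end{equation}
Thus $u_b$ includes the initial datum. Let $\K$ be the set of measurable $k(x,\nu)$ with $0\le k\le M$, where $M>0$ is arbitrary. We assume that $p\ge0$ and $\sigma$ are measurable, with
\begin{equation}\label{eq:H}
\int_Vp(x,v,v')\,dv'\le\sigma(x,\nu),\qquad \int_Vp(x,v',v)\,dv'\le\sigma(x,\nu),\qquad \sigma\le M .
\end{equation}
This holds for $p=\sigma(x)\Phi$ with a symmetric, normalized phase function $\Phi$. By Lemma \ref{lem:fw}, problem \eqref{eq:fw} has a unique solution $u[k]$. We put $G[k]=\overline{u[k]}$. For two coefficients we write
\[
q=k_1-k_2,\qquad u_i=u[k_i],\qquad \Delta=\ip{k_1-k_2}{G[k_2]-G[k_1]}.
\]
Finally, $\delta G$ denotes $G[k_2]-G[k_1]$, averaged over $t$ in the time-dependent case.

\subsection{Uniqueness}
\begin{theorem}\label{th:uniq}
Let $f\in L^1(Z)$ and $u_b\in L^1(\Gamma_-)$ be nonnegative. Let $0\le k_1,k_2\le M$ be measurable functions of $(x,\nu)$ or of $(t,x,\nu)$. Up to null sets, the illuminated set $I=\{G[k]>0\}$ does not depend on $k$. We have $\Delta\ge0$, and the following are equivalent:
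\[
\text{\rm(i) }\Delta=0,\quad\text{\rm(ii) }k_1=k_2\text{ a.e.\ in }I,\quad\text{\rm(iii) }u_1=u_2,\quad\text{\rm(iv) }G[k_1]=G[k_2].
\]
The set $I$ has full measure if $u_b>0$ a.e.\ or if $f>0$ a.e. In the stationary case it also has full measure if $p>0$ a.e.\ and $(f,u_b)\ne0$.
\end{theorem}

\begin{remark}
Condition (i) needs much less than all of $G$. Suppose that $I$ has full measure. If $k$ is independent of $t$, the time average of $G$ determines it. If $k$ is known outside a measurable set, $G$ is needed only on that set. If $k$ lies in the span of bounded functions $\phi_1,\dots,\phi_N$, the $N$ numbers $\ip{\phi_j}{G}$ determine it.
\end{remark}

\begin{remark}
In the time-dependent case, the equivalence of (ii)--(iv) holds whenever $\sigma\ge0$ and the two integrals in \eqref{eq:H} are bounded. Indeed, multiplying $u$ by $e^{-\lambda ct}$ replaces $\sigma$ by $\sigma+\lambda$, and \eqref{eq:H} holds for large $\lambda$ with a larger $M$.
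\end{remark}

\begin{remark}
The sign condition cannot simply be dropped. Take the stationary equation with $\sigma=0$, $k_1=0$, $k_2=1$. For $\chi\in C_c^\infty(D)$ set $u_2=\T(\omega_1\chi)$ and $u_1=u_2+\omega_1\chi$. These solve \eqref{eq:fw} with the same $f$ and with $u_b=0$, and $\bar u_1=\bar u_2$.

The source in the experiment of \cite[Section 4.2]{MM} does change sign, but uniqueness holds there for a separate reason. That experiment is stationary, with $Pu=\sigma\bar u$, $\sigma=\frac12$ and $u_2=a(\omega)\psi(x)$, where $a$ is continuous and positive and $\psi\neq0$ in $D$. If $y=u_2-u_1$ has $\bar y=0$, then $\T y+(k_1+\sigma)y=qa\psi$. Multiply by $y/a$ and integrate. The right side vanishes, so $y=0$ and hence $q=0$.
\end{remark}

\subsection{Stability estimates}
Let $\hat q$ be the unitary Fourier transform in $x$. For $a<0$ we extend $q(x,\nu)$ by zero outside $D$ and set
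\[
\|q\|_a^2=\int_\Lambda\int_{\R^d}(1+|\xi|)^{2a}|\hat q|^2\,d\xi\, d\nu .
\]
For $a>0$ we take the infimum of this expression over all extensions, which gives the norm of $L^2(\Lambda;H^a(D))$. Fix $b>0$. Unless stated otherwise, $C$ depends only on $D,\Lambda,M,b$, and $\asymp$ denotes two-sided bounds with such constants.

\begin{theorem}\label{th:stab}
Let $b\le u_b\le M$ and $0\le f\le M$. In the time-dependent case let $cT\ge1$. For all $k_1,k_2\in\K$,
\begin{equation}\label{eq:mod}
\Delta\asymp\|q\|_{-1/2}^2,\qquad \|u_1-u_2\|\le C\|q\|_{-1/2}.
\end{equation}
Consequently, for every $\alpha>0$,
\begin{equation}\label{eq:lip}
\|q\|_{-1/2}\le C\|\delta G\|_{1/2},\qquad \|q\|\le C_\alpha\|q\|_\alpha^{\frac1{\alpha+1}}\|\delta G\|^{\frac\alpha{\alpha+1}} .
\end{equation}
In the stationary case we also have
\begin{equation}\label{eq:conv}
\|\delta G\|_{1/2}\le C\eta^{-1}\|q\|_{-1/2+\eta}\qquad\text{for }0<\eta\le\tfrac14 .
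\end{equation}
\end{theorem}
By \eqref{eq:conv}, the norm $\|q\|_{-1/2}$ in \eqref{eq:lip} cannot be replaced by a Sobolev norm of higher order. The constants do not depend on $c$ or $T$. The next result removes the lower bound on $u_b$. It covers, for instance, a narrow beam or a small internal source.

\begin{theorem}\label{th:any}
Consider the stationary monochromatic problem with $p\ge b$. Let $f,u_b\ge0$ be integrable and not both zero, and let $\chi\in C_c^\infty(D)$. There is a constant $C_\chi$, depending also on $\chi$ and the known data, such that for all $k_1,k_2\in\K$,
\[
\|\chi q\|_{-1/2}^2\le C_\chi\Delta\le C_\chi M\|\delta G\|_{L^1(D)} .
\]
If $\chi q=q$, then $\|q\|_{-1/2}\le C_\chi\|\chi\,\delta G\|_{1/2}$.
\end{theorem}

\subsection{The diffusive regime}
The constants above grow exponentially with $ML$. For strongly scattering media we therefore consider the stationary monochromatic equation with Knudsen number $\eps\in(0,1]$,
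\begin{equation}\label{eq:diff}
\T u+\eps ku+\frac\sigma\eps(u-Ku)=\eps f,\qquad Ku=\int_S\Phi(\omega\cdot\omega')u(x,\omega')\,d\omega',\qquad K1=1,
\end{equation}
with $u=u_b$ on $\Gamma_-$. Now $u[k]$, $G[k]$ and $\Delta$ refer to \eqref{eq:diff}. With $q$ extended by zero, define
\begin{align*}
\|q\|_{\eps,-}^2&=\|q\|_{H^{-1}(D)}^2+\int_{\R^d}\frac{\eps^2|\hat q|^2}{1+\eps|\xi|}\,d\xi,\qquad
[\phi]_\eps^2=\int_{\R^d}\frac{1+\eps|\xi|}{\eps^2}|\hat\phi|^2d\xi,\\
\|\phi\|_{\eps,+}&=\inf\big\{\|\nabla\phi_0\|+[\phi_1]_\eps:\ \phi=\phi_0+\phi_1\text{ in }D,\ \phi_0\in H^1_0(D),\ \phi_1\in H^{1/2}(\R^d)\big\}.
\end{align*}
Here $H^{-1}(D)$ is dual to $H^1_0(D)$ with the gradient norm, so that $|\ip q\phi|\le\|q\|_{\eps,-}\|\phi\|_{\eps,+}$.

\begin{theorem}\label{th:diff}
Let $b\le\sigma,\Phi,u_b\le M$, $|\nabla\sigma|\le M$ and $0\le f\le M$. For all $k_1,k_2\in\K$, with constants independent of $\eps\in(0,1]$,
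\begin{equation}\label{eq:modeps}
\Delta\asymp\|q\|_{\eps,-}^2,\qquad\|u_1-u_2\|\le C\|q\|_{\eps,-}.
\end{equation}
Consequently $\|q\|_{\eps,-}\le C\|\delta G\|_{\eps,+}$, and $\|q\|\le C_\alpha\|q\|_\alpha^{\frac2{\alpha+2}}\|\delta G\|^{\frac\alpha{\alpha+2}}$ for $\alpha>0$.
\end{theorem}
The norm $\|\cdot\|_{\eps,-}$ has order $-1$ on scales above the mean free path and order $-\frac12$ below it. Thus \eqref{eq:modeps} describes the transition from the loss of two derivatives in diffusion to the loss of one in transport.

\section{Reconstruction algorithms}\label{sec:3}
\subsection{Finitely many measurements}
Consider the stationary monochromatic problem. Partition $D$ into $N$ measurable cells of diameter at most $h\le1$, each containing a ball of radius $\kappa h$. Let $V_h$ be the space of cellwise constant functions, $\Pi$ the orthogonal projection onto it, and $\K_h=\K\cap V_h$.

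\begin{algorithm}\label{alg}
Finding the absorption coefficient from cell averages of the incident radiation.
\begin{itemize}
\item[] {\bf Inputs:} Measured averages $g\in V_h$, a step size $\beta>0$, and any $k^0\in\K_h$.
\item[] {\bf Step 1:} Solve the forward problem with coefficient $k^n$.
\item[] {\bf Step 2:} Set $k^{n+1}=\min\{M,\max\{0,\,k^n+\beta(\Pi G[k^n]-g)\}\}$ and return to Step 1.
\end{itemize}
\end{algorithm}
This is the standard projected iteration for a monotone variational inequality, as used in \cite{PH}.

\begin{theorem}\label{th:alg}
Put $\vartheta=h$ in the setting of Theorem \ref{th:stab}, and $\vartheta=h(h+\eps)$ in that of Theorem \ref{th:diff}. There are $\beta_0,C>0$, depending only on $D,M,b,\kappa$, such that the following holds for $\beta\le\beta_0$. For every $g\in V_h$, Algorithm \ref{alg} has a limit $k_h(g)$, independent of $k^0$ and $\beta$, and
\[
\|k^n-k_h(g)\|^2\le(1-\beta\vartheta/C)^n\|k^0-k_h(g)\|^2,\qquad\|k_h(g)-k_h(g')\|\le C\vartheta^{-1}\|g-g'\| .
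\]
If $k\in\K_h$, then $k_h(\Pi G[k])=k$. In the setting of Theorem \ref{th:stab}, every $k\in\K$ satisfies
\begin{equation}\label{eq:quasi}
\|k_h(g)-k\|\le C(1+|\log h|)\,\|k-\Pi k\|+Ch^{-1}\|g-\Pi G[k]\| .
\end{equation}
\end{theorem}
For $k\in H^\alpha(D)$ with $0<\alpha\le1$ and noise level $\delta$, the choice $h=\delta^{1/(\alpha+1)}$ attains the rate in \eqref{eq:lip} up to a logarithm.

\subsection{Estimates on the generalization error of PINNs}
We return to the full setting of Theorem \ref{th:stab}. Let $k\in\K$ be the true coefficient, and let the measurement $g$ satisfy $\|g-G[k]\|\le\delta$. The algorithm of \cite[Section 4.1]{MM} produces networks $k^*$ and $u^*$ by minimizing quadrature approximations of the squared norms of
\[
\res_{int}=\Lop_{k^*}u^*-f,\qquad\res_b=(u^*-u_b)|_{\Gamma_-},\qquad\res_d=\overline{u^*}-g .
\]
We require $k^*\in\K$, which a sigmoid output layer ensures. No sign or size condition is placed on $u^*$. Put
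\[
\mathcal E_G^2=\|k^*-k\|_{-1/2}^2+\|u^*-u[k]\|^2,\qquad \res^2=\|\res_{int}\|^2+\|\res_b\|_{\Gamma_-}^2 .
\]
\begin{theorem}\label{th:pinn}
Under the hypotheses of Theorem \ref{th:stab}, all $k^*\in\K$ and $u^*\in C^1(\overline Z)$ satisfy
\[
\mathcal E_G^2\le C\big(\res^2+\|\res_d\|+\delta\big).
\]
If $\delta=0$, then $\mathcal E_G\le C(\res+\|\res_d\|_{1/2})$, where $\res_d$ is averaged over $t$ in the time-dependent case. If $\|k^*-k\|_1\le J$, then
\[
\|k^*-k\|\le CJ^{1/3}\res^{2/3}+CJ^{1/2}(\|\res_d\|+\delta)^{1/2}.
\]
\end{theorem}

\begin{remark}
The residual norms differ from the training errors only by quadrature errors, which can be treated as in \cite[Appendix A]{MM}. Hence a pair of networks with small training and quadrature errors is close to the true pair. The passage from stability to such a bound follows the approach of \cite{MM2} for data assimilation. The Tikhonov term of \cite{MM} helps to control $J$, and so improves the norm in which $k^*$ converges. It is not needed for uniqueness.
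\end{remark}

\section{Discussion}\label{sec:4}
For nonnegative sources, the non-uniqueness anticipated in \cite{MM} occurs only where there is no light. Under positive illumination, the remaining ill-posedness is a loss of one derivative, which becomes two in the diffusion limit. Uniqueness, stability and global convergence all follow from the sign and size of $\Delta$.

The results have limits. The scattering is assumed known, and the source must not depend on $k$, so general thermal emission $f=kB$ is not covered. Theorem \ref{th:pinn} is an a posteriori estimate and does not assert that training succeeds. We do not know whether the logarithm in \eqref{eq:quasi} is necessary, and we report no numerical experiments.

\appendix
\section{Proof of the uniqueness theorem}
Rays are the integral curves $z_s$ of $\T$. The ray from $z\in\Gamma_-$ has length $\ell(z)\le L$, and
\[
\int_Z\phi\,dz=\int_{\Gamma_-}\int_0^{\ell(z)}\phi(z_s)\,ds\,d\gamma(z).
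\]
Solutions are absolutely continuous along almost every ray. This justifies all integrations by parts below. The next two lemmas are classical; see \cite{ES} and \cite{SG}.

\begin{lemma}\label{lem:fw}
Let $j\in\{1,2,\infty\}$, $f\in L^j(Z)$ and $u_b\in L^j(\Gamma_-)$. Then \eqref{eq:fw} has a unique solution in $L^j$, and
\[
\|u\|_{L^j}+\|\T u\|_{L^j}\le C(L,M)\big(\|f\|_{L^j}+\|u_b\|_{L^j}\big).
\]
Nonnegative data give $u\ge0$.
\end{lemma}
\begin{proof}
Write the equation as $(\T+2M)u=(2M-k-\sigma+P)u+f$. By \eqref{eq:H}, the operator on the right preserves positivity and has norm at most $2M$ on $L^1$ and $L^\infty$, hence on $L^2$. The inverse of $\T+2M$ with zero inflow preserves positivity and has norm at most $(1-e^{-2ML})/(2M)$. So the Neumann series converges.
\end{proof}

For nonnegative integrable data we define a finite measure $\Pp$ on photon paths $(\zeta_s)_{0\le s<\tau}$. A path starts according to $f\,dz+u_b\,d\gamma$, follows a ray, and collides at rate $\sigma$ per unit length. After a collision in the state $v'$, it continues in the state $v$ with density $p(x,v,v')/\sigma(x,\nu')$. It ends with the remaining probability, which is nonnegative by \eqref{eq:H}. It also ends on reaching $\Gamma_+$. Each flight has length at most $L$ and is the last with probability at least $e^{-ML}$. Hence $\int\tau\,d\Pp<\infty$. Note that $\Pp$ does not depend on $k$.

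\begin{lemma}\label{lem:path}
For every bounded Borel function $\phi$ on $Z$,
\begin{equation}\label{eq:path}
\ip{\phi}{u[k]}=\int\int_0^\tau\phi(\zeta_s)\exp\Big(-\int_0^sk(\zeta_r)\,dr\Big)ds\,d\Pp .
\end{equation}
\end{lemma}
\begin{proof}
The flight after $n$ collisions contributes $\ip\phi{u^{(n)}}$ to the right side. By integration along rays, $(\T+k+\sigma)u^{(0)}=f$ with inflow $u_b$, and $(\T+k+\sigma)u^{(n+1)}=Pu^{(n)}$ with zero inflow. The sum of the $u^{(n)}$ converges in $L^1$, because $\tau$ is integrable. It solves \eqref{eq:fw}, so it equals $u[k]$.
\end{proof}

Put $k_\theta=k_2+\theta q$ for $0\le\theta\le1$. Along each path define
\[
B(s)=\int_0^sq(\zeta_r)\,dr,\qquad\rho(s)=\int_0^1\exp\Big(-\int_0^sk_\theta(\zeta_r)\,dr\Big)d\theta .
\]
Then $\rho(s)\ge e^{-Ms}$ and $\rho'\le0$. Moreover $\rho'<0$ for almost every $s$ with $(k_1+k_2)(\zeta_s)>0$.

\begin{lemma}\label{lem:id}
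We have
\begin{equation}\label{eq:id}
\Delta=\frac12\int\Big(\rho(\tau)B(\tau)^2+\int_0^\tau|\rho'(s)|B(s)^2ds\Big)d\Pp .
\end{equation}
\end{lemma}
\begin{proof}
Since $q$ does not depend on $\omega$, we have $\Delta=\ip q{u_2-u_1}$. The exponential weight in \eqref{eq:path} for $k_2$, minus that for $k_1$, equals $B\rho$. Therefore $\Delta=\int\int_0^\tau B'B\rho\,ds\,d\Pp$. Integrate by parts in $s$, using $B(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniq}]
By \eqref{eq:path}, $G[k]$ vanishes a.e.\ on a Borel set if and only if almost every path spends zero length in that set. So $I$ does not depend on $k$. The inequality $\Delta\ge0$ follows from \eqref{eq:id}.

Assume (i). Along almost every path, $\rho'B^2=0$ for almost every $s$. Where $B'\ne0$ we have $k_1+k_2>0$, hence $\rho'<0$ and $B=0$. Thus $(B^2)'=0$ a.e., and $B\equiv0$. Almost every path therefore spends zero length in $\{q\ne0\}$, which is (ii). Conversely, (ii) makes the weights in \eqref{eq:path} agree on almost every path, which gives (iii). Clearly (iii) implies (iv), and (iv) implies (i).

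Finally take $k=0$. If $u_b>0$ or $f>0$ a.e., then $u^{(0)}>0$ a.e. In the stationary case, polar coordinates about $x$ give
\begin{equation}\label{eq:u1}
\overline{u^{(1)}}(x,\nu)\ge\frac{e^{-ML}}{s_dL^{d-1}}\int_D(Pu^{(0)})\Big(x',\frac{x-x'}{|x-x'|},\nu\Big)dx',
\end{equation}
where $s_d$ is the area of the sphere. If $p>0$ a.e.\ and $(f,u_b)\neq0$, then $Pu^{(0)}>0$ a.e.\ on $E\times V$ for some set $E$ of positive measure. By Fubini's theorem, the right side of \eqref{eq:u1} is then positive a.e.
\end{proof}

\section{Proofs of the stability estimates}
We use two standard facts about Lipschitz domains. First, $\|g\|_{1/2}$ is the supremum of $\ip\phi g$ over $\phi\in L^2(D\times\Lambda)$ with $\|\phi\|_{-1/2}\le1$ \cite[Chapter 3]{McL}. Second, there is one extension operator that is bounded from $H^a(D)$ to $H^a(\R^d)$ for all real $a$ \cite{Ry}. With H\"older's inequality in $\xi$, it gives
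\begin{equation}\label{eq:interp}
\|q\|\le C_\alpha\|q\|_{-1/2}^{\frac{2\alpha}{2\alpha+1}}\|q\|_\alpha^{\frac1{2\alpha+1}},\qquad
\|q\|\le C_\alpha\|q\|_{H^{-1}(D)}^{\frac\alpha{\alpha+1}}\|q\|_\alpha^{\frac1{\alpha+1}},
\end{equation}
the second in the monochromatic case. For $d\ge2$ and $r>0$,
\begin{equation}\label{eq:sph}
\big|\{\omega\in S:|\omega\cdot\xi|\le r\}\big|\asymp\frac r{r+|\xi|}.
\end{equation}
Hence $\int_SF(|\omega\cdot\xi|)\,d\omega\le C|\xi|^{-1}\int_0^{|\xi|}F$ for nonincreasing $F\ge0$. In particular, for $0<\eta\le\frac14$,
\begin{equation}\label{eq:sph2}
\int_S\frac{d\omega}{1+|\omega\cdot\xi|^2}\le\frac C{1+|\xi|},\qquad
\int_S\frac{(1+|\omega\cdot\xi|)^{\pm2\eta}}{1+|\omega\cdot\xi|}\,d\omega\le\frac C\eta\,\frac{(1+|\xi|)^{\eta\pm\eta}}{1+|\xi|}.
\end{equation}

For $q\in L^2(D\times\Lambda)$, let $Q_+q(z)$ and $Q_-q(z)$ be the integrals of $q$ along the ray from $z$ to $\Gamma_+$ and from $\Gamma_-$ to $z$. Then $\T Q_\pm q=\mp q$. The ray transform is $Xq=Q_+q|_{\Gamma_-}$. The next lemma adapts the usual bounds for the X-ray transform \cite{Nat} and for velocity averages \cite{GLPS}.

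\begin{lemma}\label{lem:ray}
Assume $cT\ge1$ in the time-dependent case. Then $\|Q_\pm q\|\le C\|q\|_{-1/2}$ and $\|Xq\|_{\Gamma_-}\asymp\|q\|_{-1/2}$. Moreover,
\begin{equation}\label{eq:avg}
|\ip qy|\le C\|q\|_{-1/2}\big(\|\T y\|+\|y\|_{\Gamma_-}\big).
\end{equation}
\end{lemma}
\begin{proof}
By convexity, for fixed $t$ and $\omega$ we have $Q_\pm q=\int_0^{L'}q(x\pm s\omega,\nu)\,ds$ on $D$, with some $L'\le L$ independent of $x$. This Fourier multiplier is bounded by $\min(L,2/|\omega\cdot\xi|)$. So \eqref{eq:sph2} gives the first claim.

Let $\Theta$ be the autocorrelation of $q$ in $x$, integrated over $\nu$. In the time-dependent case, with $R=cT$,
\begin{align*}
\|Xq\|_{\Gamma_-}^2=2\ip q{Q_-q}&=\int_S\int_\R(1-|s|/R)_+\,\Theta(s\omega)\,ds\,d\omega\\
&=\int_\Lambda\int_{\R^d}|\hat q|^2\int_SF_R(\omega\cdot\xi)\,d\omega\,d\xi\,d\nu ,
\end{align*}
where $F_R(r)=4\sin^2(Rr/2)/(Rr^2)$. We have $F_R\le\min(R,4/(Rr^2))$, and $F_R\ge R/2$ for $|r|\le1/R$. By \eqref{eq:sph} the inner integral is comparable to $R/(1+R|\xi|)$, which lies between $(1+|\xi|)^{-1}$ and $|\xi|^{-1}$. The singularity at $\xi=0$ is integrable. Also $|\hat q(\xi,\nu)|\le C\|q(\cdot,\nu)\|_{H^{-1/2}(\R^d)}$ for $|\xi|\le1$, since $q$ is supported in $\overline D$. This proves the second claim. The stationary case is the limit $R\to\infty$, because $\Theta$ is bounded with compact support.

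Finally, \eqref{eq:avg} follows from $\ip qy=\ip{Q_+q}{\T y}+\int_{\Gamma_-}y\,Xq\,d\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
In \eqref{eq:id}, keep only the paths that start on $\Gamma_-$ and never collide. Their measure is at least $be^{-ML}d\gamma$. On them $B(\tau)=Xq$ and $\rho(\tau)\ge e^{-ML}$. Therefore
\[
\Delta\ge\tfrac b2e^{-2ML}\|Xq\|_{\Gamma_-}^2\ge C^{-1}\|q\|_{-1/2}^2 .
\]
For the upper bounds, note that $\Lop_{k_1}(u_2-u_1)=qu_2$, and that $|u_2|+|\T u_2|\le C$ by Lemma \ref{lem:fw}. Write $u_2-u_1=u_2Q_-q+y$. Then $y$ has zero inflow and
\[
\Lop_{k_1}y=-(\T u_2)Q_-q-(k_1+\sigma-P)(u_2Q_-q).
\]
Lemmas \ref{lem:fw} and \ref{lem:ray} give $\|y\|+\|\T y\|\le C\|q\|_{-1/2}$. This proves the bound on $u_1-u_2$. By \eqref{eq:avg}, every $\phi\in L^2(D\times\Lambda)$ satisfies
\begin{equation}\label{eq:split}
|\ip\phi{\delta G}-\ip\phi{u_2Q_-q}|\le C\|\phi\|_{-1/2}\|q\|_{-1/2}.
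\end{equation}
For $\phi=q$ we have
\[
2\ip q{u_2Q_-q}=\int_{\Gamma_+}u_2(Q_-q)^2d\gamma-\ip{\T u_2}{(Q_-q)^2}\le C\|q\|_{-1/2}^2 ,
\]
since $\|Q_-q\|_{\Gamma_+}=\|Xq\|_{\Gamma_-}$. This completes \eqref{eq:mod}. The estimates \eqref{eq:lip} follow from $\Delta\le\|q\|_{-1/2}\|\delta G\|_{1/2}$, $\Delta\le\|q\|\|\delta G\|$ and \eqref{eq:interp}.

To prove \eqref{eq:conv}, fix a line and a frequency. On the chord in $D$, $Q_-q$ is the convolution $q*1_{[0,L]}$ along the line. This convolution maps $H^{-1/2+\eta}(\R)$ into $H^{1/2+\eta}(\R)$. Extend $u_2$ from the chord by constants. It is bounded and Lipschitz on the line, so it is a multiplier on $H^a(\R)$, uniformly for $0\le a\le1$. Thus
\[
\Big|\int\phi\,u_2\,Q_-q\,ds\Big|\le C\|\phi\|_{H^{-1/2-\eta}(\R)}\|q\|_{H^{-1/2+\eta}(\R)} .
\]
The integral of $\|q\|^2_{H^a(\R)}$ over all lines of direction $\omega$ is $\int(1+|\omega\cdot\xi|)^{2a}|\hat q|^2d\xi$. So the Cauchy--Schwarz inequality and \eqref{eq:sph2} give
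\[
|\ip\phi{u_2Q_-q}|\le C\eta^{-1}\|\phi\|_{-1/2}\|q\|_{-1/2+\eta}.
\]
Together with \eqref{eq:split} and duality, this is \eqref{eq:conv}.
\end{proof}

From here until the end of Appendix \ref{app:diff}, the problem is stationary and monochromatic.

\begin{lemma}\label{lem:lift}
For $\phi\in H^{1/2}(\R^d)$ and $0<\eps\le1$ there is a function $y$ on $\R^d\times S$, even in $\omega$, with $\bar y=\phi$ and
\[
\eps^{-1}\|y\|_{L^2(\R^d\times S)}+\|\T y\|_{L^2(\R^d\times S)}+\eps^{-1/2}\|y\|_{\Gamma_+}\le C[\phi]_\eps .
\]
\end{lemma}
\begin{proof}
Let $S_\xi=\{\omega:\eps|\omega\cdot\xi|\le1\}$ and $\hat y=\hat\phi\,1_{S_\xi}/|S_\xi|$. By \eqref{eq:sph}, $|S_\xi|^{-1}\asymp1+\eps|\xi|$. This bounds the first term, and the second is at most the first. For the third, use $\sup y^2\le2\|y\|_{L^2(\R)}\|\T y\|_{L^2(\R)}$ on each line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}]
Let $u^{(n)}$ refer to $k=0$. Since $p\ge b$, inequality \eqref{eq:u1} gives $\overline{u^{(1)}}\ge c_0>0$ in $D$. In \eqref{eq:id}, keep the paths that scatter exactly twice and then exit. On them $\rho(\tau)\ge e^{-3ML}$.

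The position $x$ of the second collision has density $\sigma\overline{u^{(1)}}$. Given the past, the new direction $\omega$ has density at least $b/\sigma(x)$, and the last flight is uninterrupted with probability at least $e^{-ML}$. Put $W=Q_+q$. Then $B(\tau)=B_0+W(x,\omega)$, where $B_0$ depends only on the past. Since $\int_S(B_0+W)^2d\omega\ge\int_S(W-\overline W)^2d\omega$, we obtain
\[
\Delta\ge\tfrac12bc_0e^{-4ML}\|W-\overline W\|^2 .
\]
Given $\phi$, take $y$ from Lemma \ref{lem:lift} with $\eps=1$. The function $\T(\chi y)$ is odd in $\omega$, so
\[
\ip{\chi q}\phi=\ip W{\T(\chi y)}=\ip{W-\overline W}{\T(\chi y)}\le C_\chi\Delta^{1/2}[\phi]_1 .
\]
Hence $\|\chi q\|_{-1/2}^2\le C_\chi\Delta$. The other claims follow from $\Delta=\ip q{\delta G}$.
\end{proof}

\section{Proof of the estimates in the diffusive regime}\label{app:diff}
In this appendix $\Lop_k$ is the operator on the left of \eqref{eq:diff}, and a prime denotes evaluation at $\omega'$. Lemma \ref{lem:fw} applies for each fixed $\eps$ and provides the comparison principle. All constants below are independent of $\eps$.

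\begin{lemma}\label{lem:bd}
Let $u=u[k]$ with $k\in\K$, and define $m(x,\omega)\ge0$ by $m^2=\eps^{-2}\int_S(u-u')^2d\omega'$. Then $C^{-1}\le u\le C$, and
\begin{gather}
m\le C/\eps,\qquad|u-\bar u|\le\eps m,\qquad|\T u|\le C(1+m),\label{eq:m}\\
\|(1+m)\phi\|\le C\|\phi\|_{\eps,+}\quad\text{for }\phi=\phi(x).\label{eq:hardy}
\end{gather}
\end{lemma}
\begin{proof}
By symmetry $K\omega=\mu\omega$ for a constant $\mu$, and $1-\mu=\int_S\Phi\,(1-\omega\cdot\omega')\,d\omega'\in[b,2]$. Place the origin in $D$. Put $\varsigma=(1-\mu)\sigma$, $\psi=e^{\lambda|x|^2}$ and
\[
H=C_0-\psi+\eps\,\omega\cdot\nabla\psi/\varsigma .
\]
Choose $2\lambda=2M+M^2/(4b^2)$, and then $C_0$ so that $0\le H\le C$. With $\varpi=2\lambda\,\omega\cdot x$,
\[
\Lop_0H=\eps\,\T(\T\psi/\varsigma)=\eps\frac\psi\varsigma\big(2\lambda+\varpi^2-\varpi\,\T\log\sigma\big)\ge\eps .
\]
So $M(1+H)$ is a supersolution. By convexity of the exponential,
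\[
\Lop_ke^{-MH}\le(\eps k-M\Lop_0H)e^{-MH}\le0 .
\]
Hence $be^{-MH}\le u\le M(1+H)$. Now \eqref{eq:m} follows from the equation and the Cauchy--Schwarz inequality.

For $\phi\in C_c^\infty(D)$, multiply \eqref{eq:diff} by $u\phi^2/\eps$ and integrate. Using $\int_S\omega\,d\omega=0$, we get
\[
\tfrac{b^2}2\|m\phi\|^2\le C\|\phi\|^2+\eps^{-1}\ip{u^2-(\bar u)^2}{\phi\,\omega\cdot\nabla\phi}\le C\|\phi\|^2+C\|m\phi\|\|\nabla\phi\| .
\]
By Poincar\'e's inequality, $\|(1+m)\phi_0\|\le C\|\nabla\phi_0\|$ on $H^1_0(D)$. Also $\|(1+m)\phi_1\|\le C\eps^{-1}\|\phi_1\|\le C[\phi_1]_\eps$. This proves \eqref{eq:hardy}.
\end{proof}

For functions $y$ on $Z$ with zero inflow, put
\[
N(y)=\|\T y\|+\eps^{-1}\|y-\bar y\|+\eps^{-1/2}\|y\|_{\Gamma_+}.
\]
\begin{lemma}\label{lem:N}
We have $\|\bar y\|_{\eps,+}\le CN(y)$. With $u$ as in Lemma \ref{lem:bd}, also $\|y\|+N(uy)\le CN(y)$.
\end{lemma}
\begin{proof}
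Write $A=N(y)$. On each line meeting $D$, continue $y$ beyond the exit point by its exit value times $e^{-s/\eps}$, where $s$ is the distance from that point. Set $y=0$ elsewhere outside $D$. Then $\|y\|_{L^2(D^c\times S)}\le\eps A$. With $Y=\int_S\hat y\,d\omega$, the function
\[
n(\xi)^2=\int_S\big(|\omega\cdot\xi|^2|\hat y|^2+\eps^{-2}|\hat y-Y|^2\big)d\omega
\]
satisfies $\int n^2d\xi\le CA^2$.

If $\eps|\xi|\le1$, then $|\omega\cdot\xi||Y|\le|\omega\cdot\xi||\hat y|+\eps^{-1}|\hat y-Y|$, so $|\xi||Y|\le Cn$. If $\eps|\xi|>1$, then $|Y|\le2\eps|\omega\cdot\xi||\hat y|+|\hat y-Y|$ on the set $\{|\omega\cdot\xi|\ge|\xi|/2\}$, which has fixed positive measure. So $|Y|\le C\eps n$, and hence
\[
\int_S(1+\eps^2|\omega\cdot\xi|^2)|\hat y|^2d\omega\le C\eps^2n^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:sph2} improve the bound on $Y$ to $(1+\eps|\xi|)|Y|^2\le C\eps^2n^2$. Splitting $\bar y=\psi_0+\psi_1$ at $|\xi|=1/\eps$, we conclude that
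\[
\|\nabla\psi_0\|_{L^2(\R^d)}+[\psi_1]_\eps\le CA,\qquad\|\psi_0\|_{L^2(D^c)}\le C\eps A .
\]

Let $\chi=\min(1,\operatorname{dist}(x,D^c)/\eps)$. If $x\in D$ and $\chi(x)<1$, convexity implies that a fixed fraction of the ball $B(x,2\eps)$ lies in $D^c$. For such $x$,
\[
|\psi_0(x)|^2\le C\eps^{-d}\int_{|x'|<2\eps}\big(|\psi_0(x+x')-\psi_0(x)|^2+|(1_{D^c}\psi_0)(x+x')|^2\big)dx' .
\]
Integrating gives $\|\psi_0\|_{L^2(\{\chi<1\})}\le C\eps A$. Thus $\chi\psi_0\in H^1_0(D)$ has gradient norm at most $CA$. The remainder $(1-\chi)\psi_0$ has $L^2(\R^d)$ norm at most $C\eps A$ and gradient norm at most $CA$, so $[(1-\chi)\psi_0]_\eps\le CA$. This proves the first claim.

By \eqref{eq:m} and \eqref{eq:hardy},
\[
\|(1+m)y\|\le\|(1+m)\bar y\|+C\eps^{-1}\|y-\bar y\|\le CA .
\]
The second claim now follows from \eqref{eq:m}, from $\T(uy)=u\T y+y\T u$, and from
\[
\|uy-\overline{uy}\|\le\|uy-\bar u\bar y\|\le\|(u-\bar u)y\|+C\|y-\bar y\| .\qedhere
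\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:diff}]
\emph{Step 1: Energy identity.} By Lemma \ref{lem:fw}, $u=u[k_\theta]$ is continuously differentiable in $\theta$ with values in $L^\infty$. Define $w$ by $\partial_\theta u=-uw$. Then $\Lop_{k_\theta}(uw)=\eps qu$. Equivalently, $w$ has zero inflow and
\begin{equation}\label{eq:w}
\T w+r=\eps q,\qquad r=\eps\frac fuw+\frac\sigma\eps\int_S\Phi\,\frac{u'}u(w-w')\,d\omega' .
\end{equation}
Put $E=\ip q{uw}$. Since $u_2-u_1=\int_0^1uw\,d\theta$ and $\Delta=\int_0^1E\,d\theta$, it suffices to prove
\[
E\asymp\|q\|_{\eps,-}^2,\qquad \|w\|\le C\|q\|_{\eps,-}.
\]
Multiply \eqref{eq:w} by $uw/\eps$ and integrate by parts. Substitute \eqref{eq:diff} for $\T u$ and use the symmetry of $\Phi$. The result is
\[
2E=\frac1\eps\int_{\Gamma_+}uw^2d\gamma+\int_Z(k_\theta u+f)w^2dz+\frac1{\eps^2}\int_Z\int_S\sigma\Phi\,u'(w-w')^2d\omega'dz .
\]
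Lemma \ref{lem:bd} then gives
\begin{equation}\label{eq:en}
\eps^{-1/2}\|w\|_{\Gamma_+}+\|\sqrt f\,w\|+\eps^{-1}\|w-\bar w\|+\|r\|\le C\sqrt E .
\end{equation}

\emph{Step 2: Lower bound.} If $y$ is even in $\omega$, then $\T y$ is odd, and \eqref{eq:w} gives
\begin{equation}\label{eq:test}
\eps\ip q{\bar y}=\int_{\Gamma_+}wy\,d\gamma-\ip{w-\bar w}{\T y}+\ip ry .
\end{equation}
Take first the function $y$ of Lemma \ref{lem:lift}. By \eqref{eq:en}, $|\ip q\phi|\le C\sqrt E\,[\phi]_\eps$. By duality, this controls the Fourier part of $\|q\|_{\eps,-}$.

Take next $y=\phi\in C_c^\infty(D)$. Exchanging $\omega$ and $\omega'$ shows that
\[
\frac{\bar r}\eps=\overline{fw/u}+\frac\sigma{2\eps^2}\int_S\int_S\Phi\Big(\frac{u'}u-\frac u{u'}\Big)(w-w')\,d\omega' d\omega .
\]
Hence $\eps^{-1}|\ip r\phi|\le C\sqrt E\,\|(1+m)\phi\|\le C\sqrt E\,\|\nabla\phi\|$, by \eqref{eq:hardy}. Now \eqref{eq:test} gives $\|q\|_{H^{-1}(D)}\le C\sqrt E$. Altogether $\|q\|_{\eps,-}^2\le CE$.

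\emph{Step 3: Upper bound.} Write $n=\|q\|_{\eps,-}$. On $\R^d\times S$ define
\[
a(x,\omega)=\eps\int_0^\infty e^{-s/\eps}q(x-s\omega)\,ds .
\]
Then $\T a+a/\eps=\eps q$, and $a=0$ on $\Gamma_-$. Since $\hat a=\eps^2\hat q/(1+i\eps\,\omega\cdot\xi)$, estimate \eqref{eq:sph2} gives $\|a\|_{L^2(\R^d\times S)}\le C\eps n$. Beyond the exit point, $a$ decays exactly like $e^{-s/\eps}$. Therefore
\[
\tfrac\eps2\|a\|_{\Gamma_+}^2=\|a\|_{L^2(D^c\times S)}^2\le C\eps^2n^2 .
\]
The function $y=w-a$ satisfies $\T y=a/\eps-r$. So $N(y)\le C(\sqrt E+n)$, by \eqref{eq:en}. Lemma \ref{lem:N} yields
\[
|\ip q{uy}|\le n\|\overline{uy}\|_{\eps,+}\le Cn(\sqrt E+n).
\]
Since $|\T u|\le C/\eps$, we also have
\[
\ip q{ua}=\frac1{2\eps}\int_{\Gamma_+}ua^2d\gamma-\frac1{2\eps}\ip{\T u}{a^2}+\frac1{\eps^2}\ip u{a^2}\le Cn^2 .
\]
Adding these gives $E\le Cn\sqrt E+Cn^2$, hence $E\le Cn^2$. Then $\|w\|\le\|y\|+\|a\|\le Cn$, by Lemma \ref{lem:N}. This proves \eqref{eq:modeps}. Its two consequences follow from $\Delta=\ip q{\delta G}$ and \eqref{eq:interp}.
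\end{proof}

\section{Proofs of the error estimates}
\begin{proof}[Proof of Theorem \ref{th:alg}]
Let $\phi\in V_h$. Multiply each cell value of $\phi$ by a fixed nonnegative bump function, rescaled to the ball in that cell. This gives $\psi\in C_c^\infty(D)$ with
\[
\ip\phi\psi\ge\|\phi\|^2/C,\qquad\|\psi\|+h\|\nabla\psi\|\le C\|\phi\| .
\]
In particular $[\psi]_\eps^2\le C(\eps^{-2}+\eps^{-1}h^{-1})\|\phi\|^2$. Testing $\phi$ against $\psi$ yields
\begin{equation}\label{eq:inv}
h\|\phi\|^2\le C\|\phi\|_{-1/2}^2,\qquad h(h+\eps)\|\phi\|^2\le C\|\phi\|_{\eps,-}^2 .
\end{equation}
For the second inequality, use the $H^{-1}$ part of the norm if $\eps\le h$ and the Fourier part otherwise.

By \eqref{eq:mod} or \eqref{eq:modeps}, all $k_1,k_2\in\K_h$ therefore satisfy $\vartheta\|q\|^2\le C\Delta$ and $\|\delta G\|^2\le C\Delta$. For $\beta\le\beta_0=1/C$,
\[
\|q-\beta\Pi\delta G\|^2\le\|q\|^2-2\beta\Delta+C\beta^2\Delta\le(1-\beta\vartheta/C)\|q\|^2 .
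\]
Truncation to $[0,M]$ is the metric projection of $V_h$ onto $\K_h$, so the iteration is a contraction. Its fixed point $k_h\in\K_h$ is characterized by
\begin{equation}\label{eq:vi}
\ip{G[k_h]-g}{k'-k_h}\le0\qquad\text{for all }k'\in\K_h .
\end{equation}
This condition does not involve $\beta$. It holds for $k_h=k$ when $k\in\K_h$ and $g=\Pi G[k]$. Adding the inequalities \eqref{eq:vi} for $g$ and $g'$, each tested with the other solution, gives
\[
\vartheta\|k_h(g)-k_h(g')\|^2\le C\|g-g'\|\,\|k_h(g)-k_h(g')\| .
\]

It remains to prove \eqref{eq:quasi}. The balls of radius $h$ concentric with the inscribed balls contain the cells and have bounded overlap. Poincar\'e's inequality on these balls and interpolation give $\|\psi-\Pi\psi\|\le Ch^a\|\psi\|_{H^a(\R^d)}$ for $0\le a\le1$. By duality,
\[
\|k-\Pi k\|_{-1/2+\eta}\le Ch^{1/2-\eta}\|k-\Pi k\| .
\]
Put $\phi=k_h-\Pi k$. Apply \eqref{eq:mod}, then \eqref{eq:vi} with $k'=\Pi k$, and then \eqref{eq:conv}:
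\begin{align*}
C^{-1}\|\phi\|_{-1/2}^2&\le\ip\phi{G[\Pi k]-G[k_h]}\le\ip\phi{G[\Pi k]-G[k]}+\ip\phi{\Pi G[k]-g}\\
&\le C\eta^{-1}h^{1/2-\eta}\|\phi\|_{-1/2}\|k-\Pi k\|+\|\phi\|\,\|\Pi G[k]-g\| .
\end{align*}
Choose $\eta=(4+|\log h|)^{-1}$, so that $h^{-\eta}\le e$. Then \eqref{eq:inv} gives \eqref{eq:quasi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pinn}]
Put $q=k^*-k$ and $y=u^*-u[k^*]$. Then $\Lop_{k^*}y=\res_{int}$ with inflow $\res_b$. Lemma \ref{lem:fw} gives $\|y\|+\|\T y\|\le C\res$. We have
\[
G[k]-G[k^*]=(G[k]-g)-\res_d+\bar y .
\]
Pair this with $q$, and use \eqref{eq:mod} and \eqref{eq:avg}:
\[
\|q\|_{-1/2}^2\le C\big(\|q\|_{-1/2}\,\res+|\ip q{\res_d}|+\delta\|q\|\big).
\]
Also $\|u^*-u[k]\|\le\|y\|+C\|q\|_{-1/2}$, by \eqref{eq:mod}. Consequently
\[
\mathcal E_G^2\le C\big(\res^2+|\ip q{\res_d}|+\delta\|q\|\big).
\]
The first estimate follows from $\|q\|\le C$. The second follows from $|\ip q{\res_d}|\le\|q\|_{-1/2}\|\res_d\|_{1/2}$, where $\res_d$ may be averaged in time because $q$ is independent of $t$. For the third, \eqref{eq:interp} with $\alpha=1$ gives
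\[
\|q\|^3\le CJ\|q\|_{-1/2}^2\le CJ\res^2+CJ\|q\|(\|\res_d\|+\delta).
\]
One of the last two terms is at least $\frac12\|q\|^3$, and the claim follows.
\end{proof}

\end{document}
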